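# Translating between scaled Markov logic networks and relational logistic regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed domain, Markov logic networks and relational logistic regression have incomparable expressive power. We ask whether this persists asymptotically once weights are scaled with the domain size, measuring the error by total variation distance on entire worlds. We show that every domain-size aware relational logistic regression is, up to error $O(n^{-K})$ for any prescribed $K$, a suitably scaled Markov logic network over the same signature. Conversely, every domain-size aware Markov logic network that concentrates on finitely many stable homogeneous phases is, with the same accuracy, a reduct of a domain-size aware relational logistic regression. This holds in all arities, and for unary signatures the condition is also necessary. As an application, every non-critical ferromagnetic exponential random graph can be sampled to this accuracy by drawing an Erdős–Rényi graph and redrawing all its edges once, in parallel.

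**Keywords** Markov logic networks, Relational logistic regression, Asymptotic expressivity, Exponential random graphs

## 1 Introduction

One of the first decisions in statistical relational modelling is whether to use a directed or an undirected formalism. Weitkämper (2021) studied this choice for models whose weights are scaled with the size of the domain. He compared the domain-size aware Markov logic networks (DA-MLNs) of Mittal et al. (2019) with his own domain-size aware version (DA-RLR) of relational logistic regression (RLR). He noted that the two are incomparable on any given domain, and argued that the directed models extrapolate better.

Both formalisms are designed for large domains, so it is natural to ask whether they remain different there. We take the demanding view that a translation should preserve the probabilities of *all* events, uniformly. Agreement on ground queries is much weaker, since it ignores the fluctuations of counts.

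### 1.1 Aims of the Paper

Our first aim is to translate directed models into undirected ones. Theorem 1 does this for every DA-RLR, without new relation symbols, and Proposition 1 shows that it cannot be done for unscaled RLRs.

Our second and main aim is the converse, Theorem 2. A DA-RLR has a fixed number of layers, and each layer makes a random choice for every ground atom, with probabilities bounded away from 0 and 1. Unrolling a Gibbs sampler would need a number of layers that grows with the domain. We show instead that one hidden world and one carefully tuned round of resampling suffice.

Finally, we examine the hypothesis of that theorem. It holds for all small weights (Proposition 2) and for non-critical ferromagnetic random graphs at any temperature (Corollary 1). For unary signatures it is exactly the right condition (Theorem 3).

### 1.2 Prior Research on Comparing Directed and Undirected Models

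Buchman and Poole (2015) showed that Markov logic networks (MLNs) cannot represent the RLR aggregator exactly without additional variables. Koponen (2025) proved that unscaled quantifier-free MLNs and lifted Bayesian networks are incomparable. Tousinejad and Koponen (2026) obtained a zero-one law for a class of scaled two-variable MLNs. We know of no earlier general translation in either direction.

More is known for exponential random graphs. They resemble mixtures of graphs with independent edges in cut distance (Chatterjee and Diaconis 2013) and in Hamming transport distance (Eldan 2018; Eldan and Gross 2018; Winstein 2026). These comparisons do not control total variation. Bresler et al. (2022) achieve that, in the non-critical ferromagnetic case with one dominant phase, by running $O(n^2\log n)$ Glauber updates from an Erdős–Rényi graph. Corollary 1 updates each edge once, and all edges simultaneously.

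Several of our tools have precedents. We use the orthogonal decomposition of Janson (1994), and the approximate mean-field equation in Lemma 4 follows Chatterjee (2007). Constructing a transport order by order is an idea found in Lüscher (2010) and Bekerman et al. (2015). Lemma 9 is related to the escorted dynamics of Vaikuntanathan and Jarzynski (2008). The new difficulty here is that the transport must be a single noisy step on discrete variables, whose input is hidden.

## 2 The Two Scaled Formalisms

### 2.1 Terminology

Signatures are finite, single-sorted and without constants. The largest arity is $r\ge1$, the domain is $[n]=\{1,\dots,n\}$, and formulas are quantifier-free. For a formula $\psi(\vec x,\vec y)$, we write $\|\psi\|(a)$ for the proportion of tuples $b$ satisfying $\psi(a,b)$. Distances between distributions are total variation distances. An event has *overwhelming probability* if it fails with probability $O(n^{-K})$ for every $K$.

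A *cell* is a set $e\subseteq[n]$ with $|e|\le r$. Its *state* $X_e$ in a world $X$ lists the truth values of the ground atoms whose set of arguments is exactly $e$. If the tuple $a$ enumerates a cell of size $k$, we read the state as an element $X_a$ of a fixed finite set $\Omega_k$, on which the permutations of $[k]$ act. Objects indexed by tuples are *equivariant* if they respect this action. The propositions form the empty cell.

### 2.2 Domain-size Aware Markov Logic Networks

**Definition 1.** A DA-MLN is a finite list of formulas $\varphi_i$ with real weights $w_i$. Let $j_i$ be the least number of distinct variables in a literal of $\varphi_i$. The DA-MLN defines the distribution
$$\pi(X)\propto e^{H(X)},\qquad H=\sum_iw_i\,n^{j_i}\|\varphi_i\|.$$

This is the same as dividing each weight by the largest entry of its connection vector. Identifying variables in all possible ways, and relabelling the resulting formulas, we obtain the *injective form*
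$$H=\sum_iw_i\,n^{j_i-v_i}\cdot\#\{\text{true groundings of }\varphi_i\text{ by distinct elements}\}.\tag{2.1}$$
Here $v_i$ is the number of variables of $\varphi_i$. Each identification lowers both $j_i$ and $v_i$ by one, so every literal of $\varphi_i$ still has at least $j_i$ distinct variables. From now on we use this form.

**Example 1.** Our running example is $R(x)\leftrightarrow R(y):w$. Write truth values as $\pm1$ and let $\bar X$ be their mean. Then $H=wn(1+\bar X^2)/2$, which is the Curie–Weiss model.

### 2.3 Domain-size Aware Relational Logistic Regression

**Definition 2.** A DA-RLR arranges the relation symbols in a directed acyclic graph and generates them in topological order. Given the earlier relations, the atoms $R(a)$ are independent and hold with probability $\mathrm{sigmoid}(h_R(a))$. Here $h_R(a)=\sum_iw_i\|\psi_i\|(a)$ for formulas $\psi_i$ in the parents of $R$. The weights do not depend on $n$.

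A product of proportions is the proportion of a conjunction with disjoint aggregated variables. Thus $h_R$ may be any polynomial in proportions. We temporarily allow equality in formulas, which makes $1/n$ a proportion too.

The first lemma is a quantitative form of the convergence theorem of Weitkämper (2021).

**Lemma 1.** *For every DA-RLR and formula $\psi$ there is a function $c$ of the quantifier-free type of $a$ such that $\mathbb E\,\big|\|\psi\|(a)-c(\mathrm{tp}(a))\big|^{2l}=O(n^{-l})$ for every $l$.*

*Proof.* We use induction on the number of relation symbols, the case of pure equality being clear. Let $R$ be the last symbol. Condition on the other relations and on the $R$-atoms inside $a$. For $u\ge1$ there are $O(n^u)$ atoms with $u$ distinct arguments outside $a$, and each affects $\|\psi\|(a)$ by $O(n^{-u})$. By McDiarmid's inequality, $\|\psi\|(a)$ is within $O(n^{-1/2})$ of its conditional expectation in $L^{2l}$.

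That expectation is an average of polynomials in values of $\mathrm{sigmoid}(h_R)$. By induction we may replace those values by functions of earlier types, with an error of the same order. What remains is a combination of proportions not involving $R$, with coefficients determined by $\mathrm{tp}(a)$. We apply the induction hypothesis once more. ∎

**Lemma 2.** *For every $K$, a DA-RLR with equality is within $O(n^{-K})$ of a reduct of a DA-RLR without equality.*

*Proof.* Add a root relation $E$ of arity $m+1$ and weight 0. With overwhelming probability, $2\|E(x,\vec z)\leftrightarrow E(y,\vec z)\|(a,b)-1$ equals $1_{a=b}+O(n^{-m/3})$ for all $a,b$. Every proportion is an average of a polynomial in indicators of atoms and equalities. Substitute this expression for the equalities and expand. Each logit changes by $O(n^{-m/3})$, so coupling the original atoms gives an error $O(n^{r-m/3})$. Choose $m$ large. ∎

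The next lemma lets us generate whole cells, although their atoms may be dependent.

**Lemma 3.** *Given a DA-RLR, let $(q_a)$ be an equivariant family of laws for the cell states of some new relation symbols. Suppose that their entries are polynomials in proportions at $a$ and are bounded away from 0 for large $n$. Then, for every $K$, an extension of the DA-RLR generates conditionally independent cells with these laws, up to error $O(n^{-K})$.*

*Proof.* Let $(q'_a)$ be another such family. For all states $\omega\in\Omega_k$ but the last, add a $k$-ary relation $S_\omega$. Let $\xi_a$ be the first $\omega$ for which $S_\omega(a)$ holds, or the last state if there is none. The logits that give $\xi_a$ the law $q'_a$ are smooth functions of proportions. By Lemma 1, with overwhelming probability these proportions lie within $n^{-1/3}$ of finitely many points. We may therefore replace the logits by polynomials that agree with them to high order at those points.

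Add also $N$ root relations of arity $k$ and weight 0, giving each tuple a random string. If a unique enumeration $a$ of a cell has the least string, let each atom of the cell copy its value from $\xi_a$ with probability $1-\delta$. Otherwise let each atom be a fair coin. This is a quantifier-free case distinction, so a DA-RLR can implement it.

The resulting law of a cell is an equivariant affine function of $q'_a$, which tends to the identity as $N\to\infty$ and $\delta\to0$. Fix $N$ and $\delta$ so that its inverse takes the $q_a$ to laws bounded away from 0, and use these as $q'_a$. ∎

## 3 From Directed to Undirected Models

**Theorem 1.** *For every DA-RLR and every $K$ there are finitely many formulas over the same signature, reals $w_i$ and integers $u_i\ge0$ such that the MLN with weights $w_i/n^{u_i}$ is within $O(n^{-K})$ of the DA-RLR.*

*Proof.* With $\Lambda(t)=\log(1+e^t)$, the distribution $\mu$ of the DA-RLR satisfies
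$$\log\mu(X)=\sum_{R,a}\big(1_{R(a)}h_R(a)-\Lambda(h_R(a))\big).$$
The logits lie in a fixed compact interval. By Lemma 1 they concentrate at a finite subset $\Theta$ of it. Take a polynomial that agrees with $\Lambda$ to order $2l-1$ on $\Theta$, and add a large multiple of $\prod_{c\in\Theta}(t-c)^{2l}$. On the interval, the resulting polynomial $p$ satisfies
$$0\le p(t)-\Lambda(t)\le C\,\mathrm{dist}(t,\Theta)^{2l}.$$

Replacing $\Lambda$ by $p$ turns $\log\mu$ into the weight function $H$ of an MLN $\pi$ of the required form. Since $e^H\le\mu$, its normalising constant is at most 1. Hence
$$\mathrm{KL}(\mu\,\|\,\pi)\le\mathbb E_\mu(\log\mu-H)=O(n^{r-l}).$$
Take $l\ge r+2K$ and apply Pinsker's inequality. ∎

The obstruction of Buchman and Poole does survive asymptotically when the RLR is not scaled.

**Proposition 1.** *Consider the RLR in which $R(x)$ has probability $1/2$ and a proposition $P$ has logit $|R|-|\neg R|$. No sequence of MLNs over $\{P,R\}$ with at most $k$ variables per formula approximates it with vanishing error, however the weights depend on $n$.*

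*Proof.* Put $z=(|R|-|\neg R|)/\sqrt n$. On worlds satisfying $P$, and relative to the uniform law of $R$, the RLR has density $\mathrm{sigmoid}(\sqrt n\,z)$. The MLN has density $e^{g_n(z)}$ for a polynomial $g_n$ of degree at most $k$.

Suppose that the error vanishes. By the central limit theorem, each of $k+1$ fixed disjoint compact intervals in $(0,\infty)$ contains points at which $g_n\to0$. By Lagrange interpolation, $g_n\to0$ locally uniformly on $\mathbb R$. The two densities then differ by $1-o(1)$ on $[-2,-1]$, a contradiction. ∎

## 4 Stable Phases of DA-MLNs

From now on, cells are non-empty. Let $\nu=(\nu_k)_{1\le k\le r}$ be strictly positive invariant laws on the sets $\Omega_k$. We also write $\nu$ for the law of a world whose cells are independent with these marginals. A function on $\Omega_k$ is *centred* if its $\nu_k$-mean is zero.

### 4.1 Kernels and Stability

Let $\mathcal K_k$ be the Hilbert space of equivariant square-integrable maps $y$ from $[0,1]^k$ to the centred functions, with
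$$\langle y,y'\rangle=\frac1{k!}\int\nu_k\big(y(x)y'(x)\big)\,dx .$$
An operator $B$ between such spaces is *elementary* if $(By)(x)$ is a finite sum of terms of the following kind: integrate out some arguments of $y$, insert distinct coordinates of $x$ for the others, and apply a fixed linear map. It is *averaging* if every term integrates out at least one argument.

The elementary operators on $\mathcal K_k$ form a finite-dimensional algebra closed under adjoints, in which the averaging operators are an ideal. A self-adjoint elementary operator therefore has finite spectrum, and every function of it is a polynomial in it.

For equivariant maps $m_k$ from $[0,1]^k$ to laws on $\Omega_k$, let $\mathcal P_m(\varphi)$ be the probability of $\varphi$ when its variables receive independent uniform labels and its cells are drawn independently according to $m$. With Ent denoting Shannon entropy, put
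$$\Phi_k(m)=\sum_{i:\,j_i=k}w_i\,\mathcal P_m(\varphi_i)+\frac1{k!}\int\mathrm{Ent}(m_k(x))\,dx .$$

**Definition 3.** The family $\nu$ is a *stable phase* if, for each $k$, replacing $\nu_k$ by $\nu_k(1+y)$ changes $\Phi_k$ by
$$-\tfrac12\langle y,(I-A_k)y\rangle+O(\|y\|_\infty^3)$$
with $I-A_k$ positive definite.

Thus the first variation vanishes and the second is negative definite. The operator $A_k$ is self-adjoint and averaging. We usually omit the index $k$, treating all cell sizes in parallel.

**Definition 4.** Let $p_e(X)$ be the conditional law of $X_e$ under $\pi$, given the rest of $X$. A world is *$\varepsilon$-close* to $\nu$ if every $p_e(X)$ is within $\varepsilon$ of $\nu_{|e|}$. A DA-MLN is *regular* if there are finitely many stable phases such that, for each $\varepsilon>0$, with overwhelming probability the world is $\varepsilon$-close to one of them.

**Example 2.** In Example 1 with uniform $\nu$, we have $Ay=w\int y$. The uniform phase is stable exactly when $w<1$.

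### 4.2 The Mean-Field Equation

Fix the values of the propositions. For a family $m=(m_e)$ of laws on the cells, define $\Psi(m)_e(\omega)\propto\exp\mathbb E_m(H\mid X_e=\omega)$, where the other cells are independent with laws $m$. Then $p(X)=\Psi(\delta_X)$.

**Lemma 4.**

*(a) With overwhelming probability, $\|p(X)-\Psi(p(X))\|_\infty\le n^{-2/5}$.*

*(b) If $\nu$ is stable and $\varepsilon$ is small enough, then with overwhelming probability $X$ is either $n^{-1/3}$-close to $\nu$ or not $\varepsilon$-close to it.*

*Proof.* (a) By (2.1), the groundings of $\varphi_i$ that involve two distinct cells $e,e'$ have total weight $O(n^{j_i-|e\cup e'|})=O(1/n)$. So changing one cell moves each $p_e$ by $O(1/n)$.

Up to $O(1/n)$ and terms independent of $\omega$, only formulas with $j_i=|e|$ contribute to $\mathbb E_m(H\mid X_e=\omega)$. Their contribution is a combination of averages, over placements of some further elements, of products $\prod m_{e'}(\phi_{e'})$. The cells $e'$ are distinct and each contains a further element.

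We pass from $m=\delta_X$ to $m=p(X)$ one factor at a time. Fix all further elements except one element $x$ of the cell $e'(x)$ concerned. The error is $S/n$, where
$$S=\sum_xD_xg_x,\qquad D_x=\phi(X_{e'(x)})-p_{e'(x)}(\phi),$$
and $g_x$ is the product of the other factors. Given the other cells, $D_x$ has mean zero. Changing $X_{e'(x)}$ moves $g_x$ by $O(1/n)$ and $S$ by $O(1)$. Since $S=O(n)$,
$$\mathbb ES^{2l}=\sum_x\mathbb E(D_xg_xS^{2l-1})\le C_l\,n\,\mathbb E(|S|+1)^{2l-2}.$$
Hence $\mathbb ES^{2l}=O(n^l)$ for every $l$. Markov's inequality and a union bound give (a).

(b) Write $p(X)=\nu(1+y)$. Regard $y_k$ as a step function on $[0,1]^k$ that vanishes on the boxes with a repeated coordinate. Off these boxes, linearising (a) gives
$$(I-A_k)y_k=O\big(n^{-2/5}+\|y\|_\infty^2+\max_{l>k}\|y_l\|_\infty\big).$$
The inverse of $I-A_k$ is the identity plus an averaging operator, and the excluded boxes contribute $O(1/n)$ to its values off those boxes. Downward induction on $k$ gives $\|y\|_\infty\le C(n^{-2/5}+\|y\|_\infty^2)$, which implies (b). ∎

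**Proposition 2.** *Let $\ell_i$ be the number of literals of $\varphi_i$ in (2.1). If $k!\sum_{j_i=k}|w_i|\ell_i^2<2$ for all $k\ge1$, then the DA-MLN is regular.*

*Proof.* For $j_i=k$, at most $\ell_i\,k!\,n^{v_i-k}$ groundings of $\varphi_i$ involve a given cell of size $k$. The probability of each is $\ell_i$-Lipschitz in $m$, for the largest distance between the laws of a cell. Moving logits by at most $t$ moves a law by at most $t/2$. So $\Psi$ is a contraction up to $O(1/n)$, and its limit on kernels is a contraction.

The limit map preserves constant kernels and thus has a constant positive fixed point $\nu$. This says that the first variations vanish. The linearisation at size $k$ is $A_k$. Its eigenvalues have bounded eigenvectors, because its spectral projections are elementary, so they lie in $(-1,1)$. Thus $\nu$ is stable, and Lemma 4(a) gives closeness. ∎

## 5 Expansions around a Phase

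The constructions of this section apply to arbitrary finite state spaces $\Omega_k$ with reference laws $\nu_k$.

### 5.1 Potentials and Local Functions

A *diagram* $F$ consists of injective tuples $e_1,\dots,e_d$, enumerating distinct cells with union $[v]$, and centred functions $\phi_1,\dots,\phi_d$. Put
$$t_F(X)=n^{-v}\sum_{\iota:[v]\hookrightarrow[n]}\ \prod_{i}\phi_i(X_{\iota(e_i)}).$$
The empty diagram has $t_F=1$.

**Definition 5.** A *monomial* is a function $n^jt_F$, where $j$ is an integer with $j\le r$ and $j\le|e_i|$ for all $i$. A *potential* is a finite combination of monomials with coefficients independent of $n$.

- The *order* of the monomial is $v-(r+1)j$.
- Its *class* is $(j,\sum|e_i|)$. A class is *later* than another if it has smaller $j$, or the same $j$ and larger $\sum|e_i|$.
- If all its cells have size $j$, it is *linear* when $d=1$ and *quadratic* when $d=2$. All other monomials are *minor*.

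A potential without linear monomials is *reduced*.

For any $s$, only finitely many classes contain monomials of order below $s$.

Any function of a cell is a constant plus a centred function. Summing over a vertex that lies in no cell gives a factor $1-c/n$. These two rules turn (2.1) into a potential once the propositions are fixed. If $\nu$ is a stable phase, the vanishing of the first variations says that $V=H-\log\nu$ is reduced.

**Definition 6.** A *local monomial* at an injective $k$-tuple $a$ is a function $\psi(X_a)\,n^{-i}\,t_G(a)$ with $\psi$ arbitrary and $i\ge0$ an integer. Here $t_G(a)$ is defined like $t_F$, except that $k$ vertices are pinned to $a$ and need not be covered, and only the others are averaged. The pinned set is not a cell of $G$, and all cells of $G$ have size at least $k-i$.

The monomial is *small* if $i>0$ or $G$ has a cell. Its *height* is $(r+1)i$ plus the number of averaged vertices. Linear combinations are called *(small) local functions*. We index them by cells when they do not depend on the enumeration, which can be arranged by summing over enumerations.

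We will use the following facts.

1. Local functions are bounded uniformly in $n$ and closed under products. The small ones form an ideal and have height at least 1. Heights at least add under products, because identifying $c$ pairs of averaged vertices gives a factor $n^{-c}$ and removes at most $2c$ of them.
2. If $g_e$ has height at least $h$, then $\sum_eg_e$ is a potential of order at least $h-r(r+1)$.
3. Marking a cell writes a monomial as $\sum_a\phi(X_a)\eta_a$, where $\eta_a$ is local and does not involve $X_a$. It is small unless the monomial is linear.
4. The *field* $u_e$ of a potential $U$ is $U$ viewed as a function of the state of $e$ and centred. By the previous fact, its values are small local functions if $U$ is reduced.

**Lemma 5.** *Let $f=n^jt_F=\sum_a\phi(X_a)\eta_a$ be a non-linear monomial with a marked cell of size $k$. Let $g_a=\psi(X_a)n^{-i}t_G(a)$ be small. Then $\sum_a\eta_ag_a$ is a potential whose monomials are minor and later than $f$, with one exception. If $i=0$ and $G$ is a single cell of size $k$, there is also $\nu(\psi)$ times the monomial obtained from $f$ by replacing the marked cell with $G$.*

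*Moreover, for any $F$, a term in which $c$ averaged vertices of $G$ are identified with vertices of $F$ has at most $(r+1)(i+c)$ fewer vertices than $F$.*

*Proof.* A term with $c$ identifications has exponent $j'\le j-i-c$. Its cells have size at least $j$ if they come from $F$, and at least $k-i\ge j-i$ if they come from $G$. So it is a monomial. If $j'=j$, then $i=c=0$ and no cells merge. The total cell size then increases, except in the exceptional case.

Suppose that the term is linear or quadratic. Then $c=0$ and $j'=j-i$. It contains a cell of $G$, which forces $k=j$. As $f$ is not linear, $F$ has a second cell. That cell is too large to lie inside the marked one, so it survives, forcing $i=0$. This leaves only the exceptional case.

For the last claim, only pinned or identified vertices can become uncovered. The net loss is therefore at most $c+k$, which suffices if $i+c\ge1$. If $i=c=0$, no cells merge and $G$ covers at least $k$ pinned or new vertices, so there is no net loss. ∎

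**Truncation.** For a fixed integer $s\ge1$, write $f\approx f'$ if $f-f'$ lies pointwise between two potentials whose monomials all have order at least $s$. Fix $h\ge2$ with $2h\ge s+r(r+1)$. If $\xi_e$ is an equivariant vector of small local functions, then $\sum_eO(|\xi_e|^{2h})\approx0$. This justifies two operations in sums over cells.

- A smooth function of $\xi_e$ may be replaced by its Taylor polynomial of degree $2h-1$.
- We may *damp* $\xi_e$, multiplying it by $(1-(|\xi_e|/B)^{2h})^N$ for a bound $B$ on $|\xi_e|$. For large $N$, the result is uniformly as close to zero as we wish.

### 5.2 Substituting Operators

A diagram also defines a multilinear form on bounded kernels,
$$\tau_F(y_1,\dots,y_d)=\int\prod_i\nu\big(\phi_i\,y_i(x_{e_i})\big)\,dx .$$
A combination of such forms determines the corresponding combination of the $t_F$. To see this, take a world $X$ and disjoint intervals of lengths $\lambda_1,\dots,\lambda_n$. Let the kernels equal $1_{X_a}/\nu(X_a)-1$ on the box of each injective tuple $a$, and 0 elsewhere. Then $\tau_F$ is a polynomial in $\lambda$, and its square-free part at $\lambda_1=\dots=\lambda_n=1/n$ is $t_F(X)$.

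For elementary operators $B_i$, the form $\tau_F(B_1y_1,\dots,B_dy_d)$ is a combination of forms with the same cell sizes. For $f=n^jt_F$ it therefore defines a potential $f[B_1,\dots,B_d]$ of the same class. We write $f[B]$ when $B$ is used in every place. Identities between operators carry over to these potentials, and $f[B][B']=f[BB']$.

The quadratic part of a potential corresponds to forms $\frac12n^k\langle y,A_ky\rangle$ with $A_k$ self-adjoint and averaging. We call $A$ its *Hessian*. For $V$, this is the operator of Definition 3. In the field at a cell of size $k$, the terms with $i=0$ and a single cell of size $k$ are exactly those representing $A_ky$.

### 5.3 Flat Distributions

We need to know that terms of high order have small expectations. Let $D\ge1$ bound the number of literals in the formulas of the given DA-MLN, and fix $\gamma=1/(4Dr)<1/(r+1)$.

A *test product* is a function $\chi=\prod_e\phi_e(X_e)$ of distinct cells, with centred factors bounded by 1. Let $m(\chi)$ be the number of its cells and $v(\chi)$ the number of elements that they cover.

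**Definition 7.** A sequence of distributions is *flat* if for every $l$ there is $C_l$ such that all test products satisfy
$$|\mathbb E\chi|\le C_l\,2^{m(\chi)}\,n^{-\gamma\min(v(\chi),\,l)}.$$

Then $\mathbb E\,n^jt_F=O(n^{j-\gamma v})$. Since $j\le r$, it follows that
$$f\approx f'\quad\text{implies}\quad\mathbb Ef=\mathbb Ef'+O(n^{r-\gamma s}).\tag{5.1}$$

**Lemma 6.** *Let $\nu$ and $\varepsilon$ be as in Lemma 4(b). Let $\mathcal G$ be the event that the propositions take given values and the world is $\varepsilon$-close to $\nu$. For any $K$, the distributions $\pi(\cdot\mid\mathcal G)$ are flat along those $n$ for which $\pi(\mathcal G)\ge n^{-K}$.*

*Proof.* The bound is trivial if $m=m(\chi)\ge\log^2n$. Otherwise, condition on the cells outside $\chi$. By Lemma 4(b), with overwhelming probability some completion is $n^{-1/3}$-close to $\nu$. Every completion is then $2n^{-1/3}$-close and lies in $\mathcal G$.

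The conditional density relative to $\nu$ is $e^w$ with $\|w\|_\infty=O(mn^{-1/3})\le n^{-1/4}$. The function $w$ is a sum of functions of at most $D$ cells each. Hence $\mathbb E_\nu(\chi w^q)=0$ for $q<m/D$. Expanding the exponential gives $|\mathbb E_\nu(\chi e^w)|\le3n^{-m/(4D)}\le3n^{-\gamma v(\chi)}$. ∎

In the next lemma, it is essential that $\gamma$ does not deteriorate, however complicated the process is.

**Lemma 7.** *Suppose that cell states are pairs. Run for a bounded time the process in which every cell, at rate 1, redraws a designated component from a law $\kappa_{e,t}$. Suppose that $\kappa_{e,t}$ is the reference conditional law given the other component, plus small local functions built from finitely many monomials with bounded, piecewise continuous coefficients. If the initial distributions are flat, then so are the later ones, uniformly in $t$.*

*Proof.* Let $\mathcal M$ be the generator. The reference conditional law takes centred functions to centred functions. Expanding the local functions therefore gives $\mathcal M\chi=\sum c_{\chi'}\chi'$ with
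$$\sum|c_{\chi'}|\le Cm(\chi),\qquad m(\chi')\le m(\chi)+b,\qquad v(\chi')\ge v(\chi)-b,$$
for constants $C,b\ge1$ depending only on the process. For bounded $v(\chi)$, the last claim of Lemma 5 shows that
$$\text{the terms losing }u\ge1\text{ elements have total coefficient }O(n^{-u/(r+1)}).\tag{5.2}$$

*Large products.* Fix $l'$. Let $\alpha_m(t)\le1$ be the supremum of $n^{-\gamma(l'-v(\chi))^+}|\mathbb E_t\chi|$ over test products with at most $m$ cells. The weight of $\chi$ exceeds that of $\chi'$ only if elements are lost and $v(\chi)<l'+b$. In that case (5.2) more than compensates, as $\gamma<1/(r+1)$. So for $n\ge n_0(l')$,
$$\alpha_m(t)\le\alpha_m(t_0)+2Cm\int_{t_0}^t\alpha_{m+b}(t')\,dt'.$$
Put $\beta(t)=\sup_m2^{-m}\alpha_m(t)$. For $t-t_0\le(4Cb2^b)^{-1}$, iterating this inequality gives
$$\alpha_m(t)\le2^m\big(1-2Cb2^b(t-t_0)\big)^{-m/b}\beta(t_0)\le4^m\beta(t_0).$$
Since $\alpha_m\le\alpha_m^{1/2}$, we obtain $\beta(t)\le\beta(t_0)^{1/2}$. Initially $\beta=O(n^{-\gamma l'})$. Thus $\beta(t)=O(n^{-\zeta\gamma l'})$ throughout, for some $\zeta\in(0,1]$ independent of $l'$. Given $l$, choose $l'\ge l/\zeta$. This proves the required bound whenever $v(\chi)\ge l'$.

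*Small products.* Let $a(t)$ be the supremum of $n^{\gamma\min(v(\chi),l)}|\mathbb E_t\chi|$ over $v(\chi)<l'$. These products have boundedly many cells. By (5.2) and the previous step, $a(t)\le a(0)+C'\int_0^t(a(t')+1)\,dt'$. Grönwall's inequality bounds $a(t)$ independently of $n$. ∎

## 6 From Undirected to Directed Models

Fix a stable phase $\nu$ with Hessian $A$. Choose $\theta\in(0,1)$ so that $\sigma^2=1-\theta^2$ lies below the spectrum of every $(I-A_k)^{-1}$.

We add a hidden world $Y$ and write $Z=(X,Y)$. The reference law on a pair of states is
$$\tilde\nu(x,y)=\nu(y)\,q_0(x\mid y),\qquad q_0(x\mid y)=\theta1_{x=y}+(1-\theta)\nu(x).$$
There are three isometric embeddings of centred functions into centred functions of pairs:
$$J_X\phi=\phi(x),\qquad J_Y\phi=\phi(y),\qquad J_N\phi=\frac{\phi(x)-\theta\phi(y)}\sigma .$$
They act pointwise on kernels and satisfy $J_Y^*J_N=0$ and $J_X=\theta J_Y+\sigma J_N$. The projection $E=J_XJ_X^*$ is conditional expectation given $x$.

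**Definition 8.** A *two-round sampler* draws $Y$ from $\nu$ and then draws the cells of $X$ independently, with laws $q_0(x\mid Y_e)(1+g_e)$. Here $g_e=(J_N\eta_e)(x,Y_e)$, where $\eta_e$ is a centred function whose values are small local functions of $Y$ not involving $Y_e$. We require $|g_e|\le1/2$.

The joint law $\rho$ of such a sampler is flat. Indeed, it arises from $\tilde\nu$ by redrawing the cells of $X$ for unit time from $q_0\cdot\big(1+g_e/(1-e^{-1})\big)$, so Lemma 7 applies.

**Example 3.** In Example 1 with $w<1$, take $\mathbb E(X_a\mid Y)$ to be approximately $\theta Y_a+(M-\theta)\bar Y$. The limiting variance of $\sqrt n\,\bar X$ is $M^2+\sigma^2$. We choose $M$ to make this equal to the Curie–Weiss variance $1/(1-w)$. The general construction starts with the same step and then corrects all the minor terms.

### 6.1 Integrating out the Hidden World

Call a potential $U(Z)$ *admissible* if it is reduced and its Hessian is $I-Q$ with $Q$ positive definite. We then have elementary operators
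$$\Sigma=J_X^*Q^{-1}J_X,\qquad P=Q^{-1}J_X\Sigma^{-1}.$$
For a Gaussian with precision $Q$, these would be the covariance of the visible part and the regression on it.

Let $\tilde p_e$ be the conditional law of $Y_e$, given everything else, under the measure $\tilde\nu e^U$. For a local function $g$, put
$$\mathcal S_U(g)=\sum_e\big(g_e-\tilde p_e(g_e)\big).$$

**Lemma 8.** *For admissible $U$ and reduced $f(Z)$, there are a potential $\Pi_Uf$ of $X$ alone and a small local function $g$ such that*
$$f\approx\Pi_Uf+\mathcal S_U(g).$$
*They can be chosen linearly in the coefficients of $f$ and continuously in those of $U$. For a monomial $f$, up to terms of order at least $s$, $\Pi_Uf$ equals $f[P]$ plus later minor monomials.*

*Proof.* Mark the first cell of a monomial $f$, and let $g_a=\phi(Z_a)\eta_a$ as in Section 5.1. With $u_a$ the field of $U$, Taylor expansion gives
$$\tilde p_a(\phi)=E\phi+\mathrm{Cov}_{\tilde\nu(\cdot\mid X_a)}(\phi,u_a)+\cdots.$$
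We apply Lemma 5. The omitted terms are products of at least two small functions, so they give no exceptional term. The covariance gives one, obtained by averaging over $X_a$ and retaining the part $(I-Q)z$ of the field. Its form is $\nu$-integration of $(I-E)\phi$ against $(I-Q)z$. Since $(I-E)-(I-E)(I-Q)=(I-E)Q$, we obtain
$$\mathcal S_U(g)\approx f[(I-E)Q,I,\dots,I]+\text{later minor monomials}.\tag{6.1}$$
The same holds with any other cell marked.

The elementary operator $B=(I-PJ_X^*)Q^{-1}$ satisfies $BJ_X=0$, and hence $B(I-E)Q=I-PJ_X^*$. Telescope $f-f[PJ_X^*]$ over the places of $f$. Each summand has $I-PJ_X^*$ in one place, so it is the leading term of an instance of (6.1). Moreover, $f[PJ_X^*]$ is just $f[P]$ evaluated at $X$.

We have thus written $f$ as $f[P]$, plus a term $\mathcal S_U(g)$, plus later minor monomials. Repeat with those, putting constants into $\Pi_Uf$ and discarding terms of order at least $s$. Only finitely many classes need treatment, so the procedure terminates. With a fixed basis of monomials in each class, every step is linear in $f$ and continuous in $U$. ∎

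For a law $\lambda$ of $Z$, let $\mathcal D(\lambda)=\mathbb E_\lambda\log\frac{\lambda(Y\mid X)}{\tilde\nu(Y\mid X)}\ge0$. The next lemma gives the formal operation $\Pi$ a probabilistic meaning.

**Lemma 9.** *Let $(U_t)_{0\le t\le1}$ be a piecewise linear path of admissible potentials from $0$ to $U$, and put $W=\int_0^1\Pi_{U_t}\dot U_t\,dt$.*

*(a) Every flat, strictly positive law $\lambda$ of $Z$ satisfies $\mathcal D(\lambda)\ge\mathbb E_\lambda(U-W)-O(n^{r-\gamma s})$.*

*(b) Every flat law of $X$ extends to a flat law $\lambda$ of $Z$ with $\mathcal D(\lambda)\le\mathbb E_\lambda(U-W)+O(n^{r-\gamma s})$.*

*Proof.* Write $\dot U_t\approx W_t+\mathcal S_{U_t}(g_t)$ by Lemma 8. The function $\tilde p_e\cdot(1+g_{t,e}-\tilde p_e(g_{t,e}))$ of the state $Y_e$ sums to 1. Take its Taylor polynomial and damp its difference from $\tilde\nu(\cdot\mid X_e)$. This gives a law $\kappa_{e,t}$ as in Lemma 7 with
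$$\sum_e\Big(\frac{\kappa_{e,t}(Y_e)}{\tilde p_e(Y_e)}-1\Big)\approx\dot U_t-W_t .\tag{6.2}$$

Redraw the cells of $Y$ from these laws, starting from a flat law with positive conditional probabilities for $Y$. The laws $\lambda_t$ remain flat, and their $X$-marginal is constant. Put $R_t=\lambda_t(Y\mid X)/\big(\tilde\nu(Y\mid X)e^{U_t}\big)$. Using $\log u\le u-1$,
$$\frac d{dt}\mathbb E\log R_t=\mathbb E\,\mathcal M\log R_t-\mathbb E\dot U_t\le\mathbb E\frac{\mathcal MR_t}{R_t}-\mathbb E\dot U_t .$$
Exchanging the old and new states of the redrawn cell shows that $\mathbb E(\mathcal MR_t/R_t)$ is the expectation of the left side of (6.2). By (5.1) and integration,
$$\mathcal D(\lambda_1)-\mathbb E_{\lambda_1}U\le\mathcal D(\lambda_0)-\mathbb EW+O(n^{r-\gamma s}).$$

For (b), extend the given law by $\tilde\nu(Y\mid X)$. This extension $\lambda_0$ is flat and has $\mathcal D(\lambda_0)=0$.

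For (a), start from $\lambda$ and apply the same argument to the reversed path, which changes the signs of $g_t$ and $W_t$. The final law $\lambda'$ satisfies
$$0\le\mathcal D(\lambda')\le\mathcal D(\lambda)-\mathbb E_\lambda U+\mathbb EW+O(n^{r-\gamma s}).\qquad∎$$

### 6.2 Choosing the Second Round

**Lemma 10.** *Let $V=H-\log\nu$. For every $s$ there are a two-round sampler $\rho$, a path as in Lemma 9 and a Laurent polynomial $c(n)$ such that*
$$\log(\rho/\tilde\nu)\approx U,\qquad W\approx V-c(n).$$

*Proof.* We first ignore the bound on $g_e$. Let $U$ be the sum over cells of the Taylor polynomial of $\log(1+g_e)$.

*The quadratic part.* Define
$$M=\big((I-A)^{-1}-\sigma^2\big)^{1/2},\qquad C=(M-\theta)/\sigma,\qquad L=I-J_NCJ_Y^*.$$
The operator $M$ is invertible. It is a function of $A$ that takes the value $\theta$ at 0, so $C$ is averaging. We may therefore choose $g$ so that $\sum_eg_e$ is the quadratic potential with forms $n^k\langle J_N^*z,CJ_Y^*z\rangle$.

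By Lemma 5, and since $J_N$ is an isometry, $U$ is reduced and its quadratic part has the forms
$$n^k\Big(\langle J_N^*z,CJ_Y^*z\rangle-\tfrac12\|CJ_Y^*z\|^2\Big)=\tfrac12n^k\big(\|z\|^2-\|Lz\|^2\big).$$
So $Q=L^*L$. We have $L^{-1}=I+J_NCJ_Y^*$ and $(L^{-1})^*J_X=J_YM+\sigma J_N$. Thus $U$ is admissible, and
$$\Sigma=M^2+\sigma^2=(I-A)^{-1},\qquad J_Y^*P=M\Sigma^{-1},\qquad J_N^*LP=\sigma\Sigma^{-1}.\tag{6.3}$$

Take the path $tU$, for which $Q_t=(1-t)I+tQ$ is positive definite. Differentiation gives $\frac d{dt}\Sigma_t^{-1}=P_t^*(Q-I)P_t$. By Lemma 8, $W$ is reduced with Hessian
$$\int_0^1P_t^*(I-Q)P_t\,dt=I-\Sigma^{-1}=A.$$
Hence $W-V$ consists of minor monomials.

*The minor part.* Disregard constants and terms of order at least $s$. Let $f$ be the part of $W-V$ in the earliest remaining class. Working monomial by monomial, put
$$f'=-f[\sigma^{-1}\Sigma,\ \Sigma M^{-1},\dots,\Sigma M^{-1}].$$
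Mark the first cell of $f'[J_N^*,J_Y^*,\dots,J_Y^*]$ to write it as $\sum_eg'_e$. The function $g'$ has the form allowed in Definition 8, and we add it to $g$. The potential $U$ changes by
$$\Delta U=\sum_eg'_e\big(1-g_e-\tfrac12g'_e+\cdots\big),$$
where the omitted terms are products of at least two small functions.

Inside the bracket, only the initial choice of $g$ can produce the exceptional term of Lemma 5, since all corrections come from minor monomials. As $J_N^*-CJ_Y^*=J_N^*L$, we obtain
$$\Delta U=f'[J_N^*L,J_Y^*,\dots,J_Y^*]+\text{later minor monomials}.$$

Append the segment from $U$ to $U+\Delta U$ to the path. Since $\Delta U$ is minor, $Q$ and $P$ are constant along it. By Lemma 8 and (6.3), $W$ changes by
$$f'[\sigma\Sigma^{-1},M\Sigma^{-1},\dots,M\Sigma^{-1}]=-f,$$
up to later minor monomials and terms of order at least $s$. This removes the earliest class. After finitely many repetitions, only constants and terms of order at least $s$ remain.

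Finally, damp $\eta_e$ to ensure that $|g_e|\le1/2$. The resulting sampler satisfies $\log(\rho/\tilde\nu)\approx U$. ∎

### 6.3 The Translation Theorem

**Theorem 2.** *For every regular DA-MLN and every $K$ there is a DA-RLR over a larger signature whose reduct is within $O(n^{-K})$ of the DA-MLN.*

*Proof.* Take $K\ge1$ and choose $s$ with $r-\gamma s\le-2K$. Choose $\varepsilon$ so that Lemma 4(b) applies to all the phases and no world is $\varepsilon$-close to two of them. For an event $\mathcal G$, write $N(\mathcal G)=\sum_{X\in\mathcal G}e^{H(X)}$, and let $N$ be the total.

*One phase.* Fix a phase $\nu$ and values of the propositions, and let $\mathcal G$ be as in Lemma 6. Take the sampler $\rho$ of Lemma 10, with $X$-marginal $\mu$. The chain rule, Lemma 9(a) and (5.1) give
$$\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\rho\|\tilde\nu)-\mathcal D(\rho)\le\mathbb E_\mu V-c(n)+O(n^{-2K}).$$

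If $u_e$ is the field of $V$, then $\sum_e|u_e|^{2l}$ has arbitrarily high order for large $l$. As $\mu$ is flat, Markov's inequality shows that $\mathcal G$ has overwhelming $\mu$-probability. Entropies and $H$ are $O(n^r)$, so conditioning $\mu$ on $\mathcal G$ changes the last inequality negligibly. We obtain
$$0\le\mathrm{KL}\big(\mu(\cdot\mid\mathcal G)\,\|\,\pi(\cdot\mid\mathcal G)\big)\le\log N(\mathcal G)-c(n)+O(n^{-2K}).\tag{6.4}$$

Now consider those $n$ for which $\pi(\mathcal G)\ge n^{-K}$. By Lemma 6 we may extend $\pi(\cdot\mid\mathcal G)$ to a law $\lambda$ as in Lemma 9(b). Then
$$0\le\mathrm{KL}(\lambda\|\rho)=\mathbb E_\lambda V-\log N(\mathcal G)+\mathcal D(\lambda)-\mathbb E_\lambda\log(\rho/\tilde\nu)\le c(n)-\log N(\mathcal G)+O(n^{-2K}).$$
Together with (6.4), this gives $\log N(\mathcal G)=c(n)+O(n^{-2K})$. By Pinsker's inequality, $\mu$ is within $O(n^{-K})$ of $\pi(\cdot\mid\mathcal G)$.

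For the remaining $n$, (6.4) shows that both $N(\mathcal G)$ and $e^{c(n)}$ are $O(n^{-K}N)$. In either case,
$$\big\|e^H1_{\mathcal G}-e^{c(n)}\mu\big\|_1=O(n^{-K}N).$$

*Mixing the phases.* Sum this estimate over all pairs of a phase and a valuation of the propositions. By regularity, $\pi$ is within $O(n^{-K})$ of a finite mixture of laws $\mu_i$ with weights proportional to $e^{c_i(n)}$.

Let $c_0$ be eventually the largest of these Laurent polynomials. Each difference $c_i-c_0$ is either a polynomial in $1/n$ or tends to $-\infty$ at least linearly. Discard the components of the second kind. The remaining weights are smooth positive functions of $1/n$ near 0. Every valuation retains a component, because changing the propositions alters $H$ by $O(1)$.

*The DA-RLR.* We apply Lemma 3 four times. First generate the original propositions, and then auxiliary propositions that select a remaining phase compatible with them. For both steps, replace the probabilities by Taylor polynomials in $1/n$. Next generate $Y$, and finally $X$. Local functions are combinations of proportions, so the last step is also covered. Lemma 2 removes equality. ∎

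## 7 Discussion

### 7.1 Unary Signatures

For $r=1$, let $\Phi$ be the restriction of $\Phi_1$ to constant kernels. It is a polynomial plus the entropy on the simplex of laws on $\Omega_1$. Its global maximisers are interior, since the entropy has infinite inward slope at the boundary.

**Theorem 3.** *For a DA-MLN whose relations are at most unary, the following are equivalent:*

1. *Every global maximiser of $\Phi$ has non-singular Hessian.*
2. *The DA-MLN is regular.*
3. *For every $K$, it is within $O(n^{-K})$ of a reduct of a DA-RLR.*
4. *It is within $o(1)$ of a reduct of a DA-RLR.*

*Proof.* Put $d=|\Omega_1|-1$. By Stirling's formula, the worlds with empirical distribution $m$ have total weight $\Theta(n^{-d/2}e^{n\Phi(m)})$, uniformly near the maximisers. Outside any neighbourhood of the maximisers, the weight is exponentially smaller than $e^{n\max\Phi}$.

Assume (1). Then there are finitely many maximisers. They are stable phases, because $A_1$ vanishes on kernels with integral zero. Up to $O(1/n)$, each $p_e(X)$ is a continuous function of the empirical distribution, and this function fixes the maximisers. This proves (2). Theorem 2 gives (3), and (4) follows.

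Suppose that (1) fails. Near a degenerate maximiser, the weights form Riemann sums for a divergent Gaussian integral, so $Ne^{-n\max\Phi}\to\infty$. For fixed $B$, however, a ball of radius $Bn^{-1/2}$ has weight $O(e^{n\max\Phi})$. Every such ball therefore has vanishing probability. By Lemma 1, any DA-RLR puts probability at least $1/2$ on a fixed finite number of such balls, for large $B$. Hence (4) fails. ∎

**Example 4.** The DA-MLN $R(x)\leftrightarrow R(y):w$ is asymptotically a reduct of a DA-RLR if and only if $w\ne1$. Auxiliary symbols cannot be avoided. A DA-RLR over $\{R\}$ alone has independent, identically distributed atoms, and cannot produce the limiting variance $1/(1-w)$ for $0\ne w<1$.

### 7.2 Exponential Random Graphs

The construction of the samplers used only the form (2.1). It therefore applies to simple graphs, with $\Omega_1$ trivial and $\Omega_2=\{0,1\}$.

**Corollary 1.** *Let $\pi(X)\propto\exp\big(n^2\sum_i\beta_i\,t(G_i,X)\big)$, where $t$ is homomorphism density, $G_0$ is an edge and $\beta_i>0$ for $i\ge1$. Suppose that*
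$$L(p)=\sum_i\beta_ip^{|E(G_i)|}+\tfrac12\mathrm{Ent}(p,1-p)$$
*has non-zero second derivative at every global maximiser. Then for every $K$, the following procedure samples $\pi$ with error $O(n^{-K})$. Choose a maximiser $p$ with suitable probabilities and draw $Y$ from $G(n,p)$. Then redraw all edges independently, with probabilities given by a fixed local function of $Y$.*

*Proof.* By Chatterjee and Diaconis (2013), the graph is close in cut distance to a constant maximiser, except with probability $e^{-\Omega(n^2)}$. Theorem 4.5 of Bresler et al. (2022) shows that, conditionally on a sufficiently small such neighbourhood, all conditional edge probabilities are within any given $\varepsilon$ of that maximiser, except with probability $e^{-\Omega(n)}$.

The operator $A_2$ is a non-negative combination of contractions that fix the constants. Its norm is thus its eigenvalue on the constants, which is below 1 because $L''(p)<0$. So the model is regular, and the proof of Theorem 2 supplies the samplers. ∎

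### 7.3 Limits of the Translations

The scaling in Theorem 1 cannot always be the one given by connection vectors. Consider a DA-RLR in which a proposition $P$ changes the probability of $R(x)$. Asymptotically, $R$ determines $P$. In any DA-MLN, even with auxiliary symbols, the conditional odds of $P$ remain bounded. Reducts of DA-RLRs are therefore asymptotically strictly more expressive than regular DA-MLNs.

For higher arities we have not proved that regularity is necessary. In particular, Theorem 2 does not cover models whose dominant kernels are not constant. We have also made no attempt to keep the translations small.

## 8 Conclusion

Much of the difference between the directed and undirected formalisms disappears on large domains once weights are scaled. Every DA-RLR is asymptotically a scaled MLN, and every regular DA-MLN is asymptotically a reduct of a DA-RLR, with any prescribed polynomial accuracy.

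Since both statements hold in total variation, convergence results for DA-RLRs pass to regular DA-MLNs, and Weitkämper's algorithm for asymptotic probabilities applies after translation. The good extrapolation behaviour of a DA-RLR can likewise be reproduced by an undirected model, provided that each formula is scaled by its aggregated variables and the weights are suitably tied together.
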